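# ON THE QUADRATIC CONVERGENCE OF DINKELBACH'S ALGORITHM FOR ALMOST EVERY MEMBER OF A CONCAVE FAMILY

Claude

*Autonomous unpublished manuscript*

We show, without any differentiability assumption, that Dinkelbach's algorithm converges quadratically for almost every member of a concave family of fractional programs, apart from the members whose optimal ratio is the largest in the family. Such a family arises when a constant is added to the numerator of any problem with continuous data, compact feasible set and positive denominator. It also arises when the right-hand sides of a concave-convex problem with positive optimal values are varied. The proof rests on a monotonicity relation between the parametric problems of different members. If a scalar parameter is drawn uniformly and the optimal ratio grows with it at a positive rate, the expected number of subproblems is at most $\log_2\log_2(1/\delta)$ for accuracy $\delta$, plus a term depending on the scale and conditioning of the family. No method which sees the numerator only through the subproblems can improve this by more than an additive constant. Two numerical examples are given in the Appendix.

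## 1. Introduction

Parametric methods for maximizing a ratio $N(x)/D(x)$ go back to Isbell and Marlow [5], who treated the linear case. Jagannathan [6] and Dinkelbach [3] showed that the optimal ratio is the zero of $F(q)=\max\{N(x)-qD(x)\}$, and Dinkelbach proved the convergence of the algorithm now named after him. Schaible [11] showed that the convergence is superlinear, and quadratic under further regularity. Faster variants for smooth $F$ were given by Chen, Zheng and Xia [1]. Most recently, Wang, Chen and Xia [14] determined the worst case. Without smoothness, the best error that a deterministic method can guarantee after $k$ subproblems is $\exp(-k\log k+O(k))$, and their guarantee of order two requires $F'$ to be Lipschitz near the zero.[^1]

The smoothness of $F$ at an unknown point is hard to verify. We show that it need not be assumed if one is willing to discard a null set of parameter values. This point of view is taken from the genericity theorems of Spingarn and Rockafellar [13] and Drusvyatskiy and Lewis [4], and from the smoothed analysis of Spielman and Teng [12].

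When only the constant term of the numerator varies, $F$ is merely shifted, and the qualitative result follows quickly from Lebesgue's theorem on monotone functions. When a right-hand side $b$ varies, the curvature of $F$ moves together with its zero. The function $F(q,b)$ is then convex-concave, hence twice differentiable almost everywhere [10]. This does not help, because the zeros of $F$ themselves form a null set.

In Section 2 we overcome this difficulty by constructing one measure which controls every member of the family at its own zero. In Section 3 we derive quadratic convergence and bound the expected number of iterations. Section 4 shows that the exceptional sets and the leading terms cannot be reduced. In Section 5 the results are applied to linear and to zero-one problems.

[^1]: Worst-case bounds for linear zero-one problems are due to Radzik [9], Matsui, Saruwatari and Shigeno [7] and, for a modified algorithm, Dadush, Koh, Natura and Végh [2]. For an earlier average-case count of the form $\log_2\log_2$, in table searching, see Yao and Yao [15].

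## 2. The Relationship between Fractional and Parametric Programming along a Family

Let $B$ be an open convex subset of $E^m$. For each $b\in B$ let $S_b\subset E^n$ be nonempty and compact, and let $N_b,D_b$ be continuous on $S_b$. We assume throughout that

$$0<D_-\le D_b(x)\le D_+ ,\qquad \kappa=D_+/D_- ,$$

and consider

$$\text{(I)}\qquad v(b)=\max\{N_b(x)/D_b(x)\mid x\in S_b\},$$

$$\text{(II)}\qquad F(q,b)=\max\{N_b(x)-qD_b(x)\mid x\in S_b\}.$$

By [3], $F(\cdot,b)$ is convex and $v(b)$ is its only zero. (The proof does not use the connectedness assumed there.) Comparison of maximizers gives

$$D_-(q''-q')\le F(q',b)-F(q'',b)\le D_+(q''-q')\qquad(q'<q''). \tag{1}$$

We call the family *concave* if there is an open interval $Q$, containing all values $v(b)$, such that $F(q,\cdot)$ is concave on $B$ for every $q\in Q$.

**Lemma 1:** The family is concave in each of the following cases.

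a) $S_b=S$ is fixed, and $N_b,D_b$ arise from fixed functions $N,D$ by adding constants which are affine in $b$.

b) The set $\{(x,b)\mid b\in B,\ x\in S_b\}$ is convex, $N_b(x)$ is concave and $D_b(x)$ is convex in $(x,b)$, and either $v>0$ on $B$ or $D_b(x)$ is affine in $(x,b)$.

*Proof:* In case a), $F(q,\cdot)$ is affine. In case b), $N_b(x)-qD_b(x)$ is jointly concave for $q>0$, and for all $q$ if the denominator is affine. A convex combination of maximizers is feasible for the same combination of the parameters, so $F(q,\cdot)$ is concave. ∎

Case a) needs no convexity of the data. Case b) includes $S_b=\{x\in S\mid g_i(x)\le b_i,\ i=1,\dots,m\}$ with convex $S$ and convex $g_i$.

From now on the family is assumed to be concave. For $m=1$ let

$$J=\{b\in B\mid v(b')>v(b)\text{ for some }b'>b\},\qquad I=v(J).$$

**Lemma 2:** $v$ is continuous. If $m=1$ and $J\neq\emptyset$, then $J$ and $I$ are open intervals, $v$ is strictly increasing on $J$, and its inverse is locally Lipschitz on $I$.

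*Proof:* For $q\in Q$ the concave function $F(q,\cdot)$ is continuous. Hence $\{v>q\}=\{F(q,\cdot)>0\}$ and $\{v<q\}=\{F(q,\cdot)<0\}$ are open. So $v$ is continuous, and $J$ is open.

Let $s<t<t'$ with $v(t')>v(t)$. Since $F(v(t),t)=0$, concavity gives

$$\frac{-F(v(t),s)}{t-s}\ \ge\ \frac{F(v(t),t')}{t'-t}\ >\ 0 .$$

Thus $v(s)<v(t)$ and $s\in J$. By (1), the left side is at most $D_+(v(t)-v(s))/(t-s)$. For $t$ near a given point of $J$, one $t'$ can be used throughout, and the right side stays above a positive constant. This proves the Lipschitz property. ∎

In the rest of this section $m=1$ and $J\ne\emptyset$. For $s<t$ in $J$ we solve each of the two parametric problems at the optimal ratio of the other, and put

$$W(s,t)=\frac{F(v(s),t)\cdot|F(v(t),s)|}{(v(t)-v(s))\,(t-s)} .$$

By (1),

$$D_-^2\,\frac{v(t)-v(s)}{t-s}\ \le\ W(s,t)\ \le\ D_+^2\,\frac{v(t)-v(s)}{t-s}. \tag{2}$$

**Lemma 3:** For $r<s<t$ in $J$,

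$$1\ \le\ \frac{F(v(r),s)/(v(s)-v(r))}{|F(v(t),s)|/(v(t)-v(s))}\ \le\ \frac{W(r,s)}{W(s,t)} .$$

*Proof:* Write

$$W(r,s)=\frac{F(v(r),s)}{v(s)-v(r)}\cdot\frac{|F(v(s),r)|}{s-r},\qquad
W(s,t)=\frac{|F(v(t),s)|}{v(t)-v(s)}\cdot\frac{F(v(s),t)}{t-s}.$$

The first factors are the absolute slopes of the chords of $F(\cdot,s)$ to the left and to the right of its zero $v(s)$. This function is convex and decreasing, so their quotient is at least one. The second factors are the slopes of the chords of $F(v(s),\cdot)$ to the left and to the right of its zero $s$. This function is concave, so their quotient is also at least one. ∎

**Lemma 4:** The function $V(s)=\sup\{W(t,t')\mid s\le t<t',\ t'\in J\}$ is positive, finite and nonincreasing on $J$, and

$$V(t)\le W(s,t)\le V(s)\qquad(s<t).$$

*Proof:* If $r<s\le t<t'$, one or two applications of Lemma 3 give $W(r,s)\ge W(t,t')$. Hence $V(s)\le W(r,s)<\infty$. The other assertions follow from the definition. ∎

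The bend of $F(\cdot,b)$ at its zero, on the scale $e>0$, is measured for any $m$ by

$$\omega(e,b)=\ln\frac{F(v(b)-e,\,b)}{|F(v(b)+e,\,b)|}.$$

Convexity and (1) give $0\le\omega\le\ln\kappa$. The theorem of Jagannathan and Dinkelbach locates the zero of each member. The following theorem bounds the bend of all members at these zeros simultaneously.

**Theorem 1:** Let the family be concave, with $m=1$ and $J\neq\emptyset$. There is a locally finite measure $\mu$ on $I$ such that

$$\omega(e,b)\le\mu\big([v(b)-e,\ v(b)+e]\big)$$

whenever $b\in J$ and this interval lies in $I$. Moreover $\mu\{p\in I\mid p>v(s)\}\le\ln(V(s)/\inf V)$ for $s\in J$.

*Proof:* Let $\mu$ be the Stieltjes measure of the nondecreasing function $v(s)\mapsto-\ln V(s)$. This gives the last assertion. Choose $r,t\in J$ with $v(r)=v(b)-e$ and $v(t)=v(b)+e$. By Lemmas 3 and 4,

$$\omega(e,b)\le\ln\frac{W(r,b)}{W(b,t)}\le\ln\frac{V(r)}{V(t)}\le\mu\big([v(r),v(t)]\big).\qquad ∎$$

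## 3. The Speed of the Method in a Concave Family

For a given $b$ and a tolerance $\delta\ge0$, the algorithm of [3] is as follows.

(A) Choose $q_1\le v(b)$, for instance the ratio at a feasible point, and put $k=1$.

(B) Find any maximizer $x_k$ of (II) for $q=q_k$. Put $F_k=F(q_k,b)$ and $D_k=D_b(x_k)$.

(B₁) If $F_k<\delta$ or $F_k=0$, stop.

(B₂) Otherwise put $q_{k+1}=N_b(x_k)/D_k=q_k+F_k/D_k$ and repeat (B) with $k+1$.

We write $e_k=v(b)-q_k\ge0$.

**Lemma 5:** If $e_k>0$, then $e_{k+1}\le2e_k\,\omega(2e_k,b)$. Also $e_k\le\kappa^2\,4^{1-k}e_1$ for all $k$.

*Proof:* We suppress $b$. Since $x_k$ is feasible,

$$F(q)\ge F_k-D_k(q-q_k)\quad\text{for all } q. \tag{3}$$

a) Let $e=e_k$ and

$$c_1=\frac{F(v-e)}{e},\qquad c_2=\frac{F(v-2e)}{2e},\qquad c_3=\frac{|F(v+2e)|}{2e}.$$

By convexity $c_2\ge c_1\ge c_3$. Put $K=c_2/c_3=\exp\omega(2e)$. Inequality (3) at $q=v-2e$ gives $D_k\le2c_2-c_1\le(2K-1)c_1$. Hence

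$$\frac{e_{k+1}}{e}=1-\frac{c_1}{D_k}\le\frac{2(K-1)}{2K-1}\le2\Big(1-\frac1K\Big)\le2\ln K .$$

b) The second estimate uses an argument of Radzik [9]. Apply (3) with index $k+1$ at $q=q_k$. This gives $F_{k+1}/F_k+D_{k+1}/D_k\le1$, so $F_{k+1}D_{k+1}\le F_kD_k/4$. By (1),

$$D_-^2e_k\le F_kD_k\le4^{1-k}D_+^2e_1 .\qquad ∎$$

We need two standard consequences of the covering lemmas (see [8], Chapters 2 and 6). Let $\nu$ be a finite Borel measure on the line.

(C₁) For $\lambda>0$, the points $p$ with $\nu([p-e,p+e])>2\lambda e$ for some $e>0$ form a set of Lebesgue measure at most $2\nu(E^1)/\lambda$.

(C₂) For $0<\alpha\le1$, the points $p$ with $\limsup_{e\to0}\nu([p-e,p+e])/e^\alpha=\infty$ form a set of $\alpha$-dimensional Hausdorff measure zero.

**Theorem 2:** Let the family be concave, and let $B'$ be the set of those $b\in B$ which do not maximize $v$ over $B$.

a) For almost every $b\in B'$ there is a constant $C(b)$ such that

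$$e_{k+1}\le C(b)\,e_k^2$$

for all $k$, all starting values $q_1\le v(b)$ and all choices of maximizers.

b) Let $m=1$ and $0<\alpha<1$. The same holds with $e_k^{1+\alpha}$ in place of $e_k^2$ for all $b\in B'$ outside a set of $\alpha$-dimensional Hausdorff measure zero.

*Proof of Convergence:* For $0<\alpha\le1$ let

$$Z_\alpha=\{b\in B'\mid\limsup_{e\to0}\omega(e,b)/e^\alpha=\infty\}.$$

If $b\in B'\setminus Z_\alpha$, then $\omega(e,b)/e^\alpha$ is bounded for all $e>0$, since $\omega\le\ln\kappa$. Lemma 5 then gives $e_{k+1}\le C(b)e_k^{1+\alpha}$. It remains to estimate $Z_\alpha$.

First let $m=1$. By Theorem 1 and (C₂), applied on compact subintervals of $I$, the set $v(Z_\alpha\cap J)$ has $\alpha$-dimensional measure zero. By the Lipschitz property in Lemma 2, so has $Z_\alpha\cap J$. A point of $B'\setminus J$ has a better point on its left, and is covered by replacing $b$ with $-b$. This proves b), and also a) for $m=1$.

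Now let $m$ be arbitrary. By (1) and concavity, $F$ is continuous on $Q\times B$. The upper limit above may be taken over rational $e$, so $Z_1$ is a Borel set. For a direction $u$, let $B_u$ be the open set of those $b$ with $v(b+tu)>v(b)$ for some $t>0$. By continuity of $v$, the sets $B_u$ with rational $u$ cover $B'$.

On each line parallel to $u$ the family is concave, and $B_u$ meets the line in the corresponding interval $J$. Hence $Z_1\cap B_u$ meets every such line in a null set. Fubini's theorem finishes the proof. ∎

Note that $B'=B$ if one coordinate of $b$ enters only as a constant added to the numerator.

We next count the subproblems. Let $T$ be the number solved before the algorithm stops.

**Theorem 3:** Let the family be concave with $B=(0,1)$, and let

$$v(t)-v(s)\ge\sigma(t-s)\qquad(s<t)$$

for some $\sigma>0$. Suppose that all optimal values and all starting values lie in one interval of length $\Delta$, and put $\Gamma=\kappa\Delta/\sigma\ge1$. Let $b$ be uniformly distributed. Then, with an absolute constant $C$:

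a) For $0<\delta\le\sigma D_+/2$,

$$\mathbf E\,T\le\log_2\log_2(\sigma D_+/\delta)+C\log_2(2\Gamma).$$

b) Suppose that all $F(\cdot,b)$ are piecewise linear, with breakpoints in one set of $M\ge2$ numbers. Then for $\delta=0$ the algorithm finds an exact solution, and

$$\mathbf E\,T\le\log_2\log_2M+C\log_2(2\Gamma).$$

*Proof:* Here $J=B$, and $v(b)$ falls into a set of Lebesgue measure $\lambda$ with probability at most $\lambda/\sigma$.

Let $t$ be one of the numbers $2,4,8,\dots$. By (2) and Lemma 4,

$$\inf V\ge D_-^2\sigma,\qquad V(1/t)\le\inf_{r<1/t}W(r,1/t)\le D_+^2\Delta t .$$

Restrict $\mu$ to the open interval $(v(1/t),\sup I)$, add a mass $\ln\kappa$ at each end, and call the result $\mu_t$. By Theorem 1 its total mass is at most $\ln(\kappa^4\Delta t/\sigma)\le\ln(\Gamma^4t)$. Theorem 1 and the bound $\omega\le\ln\kappa$ show that

$$\omega(e,b)\le\mu_t\big([v(b)-e,v(b)+e]\big)\qquad\text{for all } b>1/t,\ e>0 .$$

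Call $t$ *admissible* for $b$ if $b>1/t$ and the right side is at most $te/(4\sigma)$ for all $e>0$. By (C₁), the probability that $t$ is not admissible is at most

$$\frac{1+16\ln(\Gamma^4t)}{t}\le\frac{33\,\Gamma^2}{\sqrt t}.$$

Let $X=X(b)$ be the least admissible $t$. It is finite almost surely, and

$$\mathbf E\log_2X\le1+\sum_{u\ge1}\min\{1,\ 33\,\Gamma^2\,2^{-u/2}\}=O(\log_2(2\Gamma)).$$

Lemma 5 now gives $e_{k+1}\le Xe_k^2/\sigma$ for every $k$. By its second part, $e_{k_1}\le\sigma/(2X)$ for some $k_1\le2+\log_4(2\Gamma^2X)$, unless the algorithm has already stopped. The numbers $Xe_k/\sigma$ are at least squared in each step, so

$$e_{k_1+j}\le\sigma\,2^{-2^j}\qquad(j\ge0). \tag{4}$$

a) Since $F_k\le D_+e_k$, the algorithm stops as soon as $2^j>\log_2(\sigma D_+/\delta)$. Take expectations.

b) Let $g$ be the distance from $v(b)$ to the set of $M$ numbers. If $e_k<g$, then $F(\cdot,b)$ is affine on a neighborhood of $[q_k,v(b)]$. By (3) its slope there is $-D_k$, and so $q_{k+1}=v(b)$.

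Put $Y=\max\{1,\sigma/(Mg)\}$. Then $\mathbf P(Y>t)\le2/t$ for $t\ge1$. By (4), $e_{k_1+j}<g$ as soon as $2^j>\log_2(MY)$. Therefore

$$T\le k_1+2+\log_2\log_2M+\log_2(1+\log_2Y).$$

The last term has bounded expectation. ∎

The bounds obtained for $T$ depend only on $b$. The starting value and the maximizers may therefore be chosen adversely after $b$ has been drawn.

## 4. Optimality of the Bounds

All examples in this section have one variable, $D(x)=x$, and $N_b=N+b$ with concave $N$ and $0<b<1$. They use the following observation.

Let $G$ be continuously differentiable, strictly convex and decreasing on a compact interval $P$, with $G'<0$ there, and continue it affinely outside $P$. Put

$$N(x)=\min_{p\in P}\{G(p)+px\},\qquad x\in S=-G'(P). \tag{5}$$

If $G'(p)=-x$, then $N(x)-qx=G(p)+G'(p)(q-p)\le G(q)$. Hence $F(q,b)=G(q)+b$, and the only maximizer is $x=-G'(q)$.

We first compare the algorithm with arbitrary *parametric methods*. Such a method may be randomized, and it knows $b$, $S$ and $D$. It learns about $N$ only by choosing numbers $q$ and receiving a maximizer $x$ of (II) together with $N(x)$. Let $T$ be the number of these calls.[^2]

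[^2]: This model, the passage to conjugate functions in (5), and the use of small bumps are found in [14], where deterministic methods are treated in the worst case. Here the bumps are random and are placed on all scales in advance, independently of $b$.

**Theorem 4:** There is a probability distribution on concave functions $N$ on $[3,5]$ with the following properties, for every $b\in(0,1)$.

a) If $S=[3,5]$ and $0<\delta\le1/4$, every parametric method which always ends with a number $q$ satisfying $|F(q,b)|<\delta$ has $\mathbf E\,T\ge\log_2\log_2(1/\delta)-9$.

b) If $S$ consists of $M\ge2$ equally spaced points from 3 to 5, every parametric method which always ends with $v(b)$ has $\mathbf E\,T\ge\log_2\log_2M-10$.

*Proof:* Let $\chi(u)=(1-u^2)^2$ for $|u|\le1$, and $\chi(u)=0$ otherwise. Let the $\xi_{ij}$ be independent and uniform on $[-1,1]$. On $P=[-1,1]$ put

$$G(q)=\frac{q^2}2-4q+\frac1{64}\sum_{j\ge1}\ \sum_{|i|<2^j}\xi_{ij}\,j^{-2}4^{-j}\chi(2^jq-i).$$

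The function $\chi'$ is 8-Lipschitz, and for each $j$ at most two terms are nonzero at any point. Hence the difference quotients of $G'$ on $P$ lie in $[1/2,3/2]$, and $G'$ runs from $-5$ to $-3$. The added sum is at most $1/96$ in absolute value, so $|G(q)+b|>1/2$ for $|q|>1/2$. Define $N$ by (5).

a) It suffices to treat a deterministic method, by fixing its random choices. We count its final answer as one more call, and repeat that call thereafter. Say that a call at $q$ *uncovers* $\xi_{ij}$ if the support of the corresponding bump meets $[q-\delta/50,\,q+\delta/50]$. The reply is determined by the uncovered coefficients. Put

$$\rho_k=\max\Big\{\delta,\ \min\big(\tfrac12,\,|G(q_1)+b|,\dots,|G(q_k)+b|\big)\Big\},\qquad \ell_k=-\log_2\rho_k ,$$

so that $\ell_0=1$. If $\rho_k=\delta$, then $\ell_{k+1}=\ell_k$. Suppose that $\rho_k>\delta$, and let $q$ be the next call.

If $|q|>1/2$, or if $q$ is within $\rho_k/10$ of an earlier call, then $|G(q)+b|\ge\rho_k/2$, because $G$ is 5-Lipschitz. In this case $\ell_{k+1}\le\ell_k+1$.

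Otherwise take $j=\lceil\log_2(20/\rho_k)\rceil\le\ell_k+6$, and let $i$ be an integer nearest to $2^jq$. The support of the bump $(i,j)$ lies within $3\rho_k/40$ of $q$. Since $3/40+1/50<1/10$, the coefficient $\xi_{ij}$ has not been uncovered. It is therefore still uniform, given the past and all other coefficients. As $\chi\ge9/16$ on $[-1/2,1/2]$, it enters $G(q)$ with a factor of at least

$$\frac{9}{1024}\,j^{-2}4^{-j}\ \ge\ 2^{-25}\ell_k^{-2}4^{-\ell_k}.$$

Thus, for $u\ge0$, the conditional probability that $\ell_{k+1}>2\ell_k+2\log_2\ell_k+25+u$ is at most $2^{-u}$.

By Jensen's inequality, the means $a_k=\mathbf E\,\ell_k$ satisfy

$$a_{k+1}\le2a_k+2\log_2a_k+27 .$$

This gives first $a_k\le31^k$, then $a_{k+1}\le2a_k+10k+27$, and finally $a_k\le38\cdot2^k$.

Let $L=\log_2(1/\delta)$. If $T\le k$, then $\ell_{k+1}=L$. Markov's inequality gives $\mathbf P(T\le k)\le76\cdot2^k/L$. Summing $\mathbf P(T>k)$ over $0\le k\le\log_2(L/76)$, we obtain $\mathbf E\,T\ge\log_2L-9$.

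b) We may assume $M>2^{1024}$, since otherwise there is nothing to prove. Let $\gamma=2/(M-1)$ be the spacing, and put $\delta=100\gamma$.

For $|q|>1$ the maximizer is an endpoint, and the reply does not depend on the $\xi_{ij}$. For $|q|\le1$, a maximizer on the grid is adjacent to $-G'(q)$; in a tie we return the smaller point. For each adjacent point $x$, the solution $p\in P$ of $G'(p)=-x$ satisfies $|p-q|\le2\gamma=\delta/50$. Hence the reply is again determined by the uncovered coefficients. Moreover

$$0\le G(q)-(N(x)-qx)\le(G'(q)-G'(p))(q-p)\le2\gamma^2 .$$

The exact optimal ratio $q$ therefore satisfies $|G(q)+b|<\delta$. The argument of a) applies, and $\log_2(1/\delta)\ge\frac12\log_2M$. ∎

The distribution of $N$ does not depend on $b$. So for each method and each tolerance, or each $M$, some fixed $N$ gives the stated bound on average over $b$. These families have $\kappa=5/3$ and $\sigma=1/5$, and all feasible ratios lie in $[-1,1]$. Their $\Gamma$ is thus bounded, and Theorems 3 and 4 agree up to an additive constant.

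The exceptional sets in Theorem 2 cannot be reduced either.

**Theorem 5:** a) For every null set $Z\subset(0,1)$ there is a family of the above form such that, for every $b\in Z$, the algorithm with $q_1=0$ and $\delta=0$ never stops and $e_{k+1}/e_k^2\to\infty$.

b) For $0<\alpha'<\alpha<1$ there is such a family with $e_{k+1}/e_k^{1+\alpha}\to\infty$ for all $b$ in a set of Hausdorff dimension $\alpha'$.

*Proof:* Let $w>0$ on $[0,1]$ with $\int_0^1w\le1$. Put

$$d(y)=2-\int_0^yw,\qquad p(y)=\int_0^y\frac{du}{d(u)},$$

and define $G$ by $G(p(y))=-y$. Then $G'(p(y))=-d(y)$, so (5) applies, and $v(b)=p(b)$. If $q_k=p(y)$ with $y<b$, then $e_k\le b-y$. Since $1\le d\le2$,

$$e_{k+1}=\int_y^b\Big(\frac1{d(u)}-\frac1{d(y)}\Big)du\ \ge\ \frac{(b-y)^2}{8}\,\inf_{[y,b]}w . \tag{6}$$

The integral is positive, so the algorithm never stops. By Lemma 5, $y\to b$.

a) Choose open sets $U_i\supset Z$ of measure at most $2^{-i-1}$, for $i\ge1$, and let $w=\frac12+\sum_i\mathbf 1_{U_i}$. For $b\in Z$ the infimum in (6) tends to infinity.

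b) Let $Z\subset[0,1]$ be the symmetric Cantor set with ratio $2^{-1/\alpha'}$, which has dimension $\alpha'$. Choose $\beta\in(\alpha',\alpha)$. The $\beta$-th powers of the lengths of the gaps have a finite sum. Hence $w=c\cdot\operatorname{dist}(\cdot,Z)^{\beta-1}$ has integral at most one for small $c>0$. For $b\in Z\cap(0,1)$, inequality (6) gives $e_{k+1}\ge c\,e_k^{1+\beta}/8$. ∎

## 5. Concluding Remarks

Let $S\subset\{0,1\}^n$, let $N$ and $D>0$ be arbitrary, and add to the numerator a constant drawn uniformly from $(0,\eta)$. Theorem 3 applies with $\sigma=\eta/D_+$. The breakpoints do not depend on the constant, and there are fewer than $2^n$ of them. An exact solution is therefore found after at most

$$\log_2n+C\log_2(2\Gamma)$$

subproblems on average. No linearity is needed, and only one number is perturbed. Theorem 4 b), with the $2^n$ grid points written in binary, shows that the term $\log_2n$ is necessary.

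Now let $N$ and $D$ be affine, and let $S_b$ be a polytope given by $h\ge2$ inequalities whose right-hand sides are affine in $b\in(0,1)$. This is the setting of Isbell and Marlow [5]. At a breakpoint $q$, the function $N-qD$ is constant along an edge on which $D$ is not, so the direction of this edge determines $q$. There are at most $h^{n-1}$ edge directions, independently of $b$. If $v$ grows at a rate of at least $\sigma$, the expected number of linear programs is thus at most $\log_2(n\log_2h)+C\log_2(2\Gamma)$.

The two hypotheses of Theorem 2 cannot simply be dropped. Start from a problem that converges slowly, as in Theorem 5. The constant family is concave and all its members are slow, so the maximizers of $v$ must be excluded. In the family $N_b=N+bD$, the optimal ratio increases strictly, but the iteration is only translated. Some condition such as concavity in $b$ is therefore needed.

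Finally, our results give no improved rate for one prescribed value of $b$, which is consistent with the worst-case bounds of [14]. We also do not claim that the dependence on $\Gamma$ in Theorem 3 is the best possible.

## Appendix

Consider first the family

$$\max\Big\{\frac{x-\frac13|x-2|^3+b}{x}\ \Big|\ 1\le x\le3\Big\}.$$

For $0\le q\le1$ the maximizer of (II) is $x=2+\sqrt{1-q}$, and

$$F(q,b)=b+2(1-q)+\tfrac23(1-q)^{3/2}.$$

For $b=0$ we have $v=1$ and $e_{k+1}=e_k^{3/2}/(6+3\sqrt{e_k})$. This member is exceptional, with order $3/2$. For $b=-7/12$ we have $v=3/4$ and $e_{k+1}/e_k^2\to1/5$. Starting from $q_1=0$, the errors are:

| $b$ | $e_2$ | $e_3$ | $e_4$ | $e_5$ |
|---|---|---|---|---|
| $0$ | $1.11\cdot10^{-1}$ | $5.29\cdot10^{-3}$ | $6.19\cdot10^{-5}$ | $8.08\cdot10^{-8}$ |
| $-7/12$ | $5.56\cdot10^{-2}$ | $5.65\cdot10^{-4}$ | $6.37\cdot10^{-8}$ | $8.1\cdot10^{-16}$ |

To illustrate Lemma 4, we give the example of [3] a variable right-hand side:

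$$\max\Big\{\frac{-3x^2-2y^2+4x+8y-8}{x^2+y^2-6y+8}\ \Big|\ x+3y\le b,\ x\ge0,\ y\ge0\Big\}.$$

With $t=b-5$, as long as only the first constraint is active,

$$F(q,b)=\frac{-6q^2-39q+22+t(8q^2+32q+20)-t^2(q^2+5q+6)}{29+10q}.$$

In this smooth case, $V(b)$ is the optimal denominator multiplied by the shadow price $\partial F/\partial b$ at $q=v(b)$.

| $b$ | $v(b)$ | denominator | shadow price | $V(b)$ |
|---|---|---|---|---|
| 4.5 | 0.181 | 1.946 | 1.071 | 2.083 |
| 5.0 | 0.522 | 1.323 | 1.136 | 1.503 |
| 5.5 | 1.138 | 0.727 | 1.332 | 0.969 |

The optimal ratio is not concave in $b$, and the shadow price increases. The product $V(b)$ nevertheless decreases, as Lemma 4 requires.
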